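\documentclass[envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\ptdl}{\textsl{TLD-Lite}}
\newcommand{\DL}{\textsl{DL-Lite}}
\newcommand{\ExpSpace}{\textsc{ExpSpace}}
\newcommand{\dd}{\blacklozenge}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\TO}{\mathcal{O}}
\newcommand{\av}{\boldsymbol{a}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\role}{\mathsf{role}}
\newcommand{\Geom}{\mathsf{Geom}}

\begin{document}

\title{Heavy Rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{\ptdl{} with Two $\Geom(p)$ Diamonds, $p\ge\frac12$, and with Many}
\institute{}
\maketitle

\begin{abstract}
In the temporal description logic \ptdl, an ABox assertion can prescribe the
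distribution of the time at which a fact first holds. Kovtunova and Pe\~naloza
state that satisfiability is in \ExpSpace{} when these distributions are
geometric with a common parameter $p\in[\frac12,1)$. They give the argument for
two such assertions and claim it for any number. We give a short proof for at
most two assertions, by a reduction to inclusion of finite automata. We also
show that the claim for any number is false: for every $p$, some fixed number
of assertions makes satisfiability undecidable.
\end{abstract}

\section{Introduction}

Temporal extensions of \DL{} describe how the facts of a domain may evolve, and
many of them can be translated into the propositional temporal logic
LTL~\cite{AKRZ09,AKRZ14}. Their diamond operator says that an event will happen,
but not how long the wait is likely to be. Kovtunova and Pe\~naloza added a
diamond that carries the distribution of this waiting time, first to
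LTL~\cite{KP-KR} and then to the ABoxes of temporal \DL~\cite{KP}. The latter
logic is called \ptdl.

For example, a manufacturer may know the distribution of the day on which a
device first fails, and that of the day on which it first raises an alarm. An
ontology restricts which pairs of days can occur together. The knowledge base
is satisfiable if the two distributions can be realised jointly on the
permitted pairs.

The main theorem of~\cite{KP} states that satisfiability is in \ExpSpace{} if
all distributions are $\Geom(p)$ for a single $p\in[\frac12,1)$. Its proof
treats $d=2$ probabilistic assertions, and the same reasoning is said to apply
to every $d$. It builds an infinite matrix of probabilities in stages, repairs
the row and column sums along recursively defined chains, and shows that these
chains are eventually periodic. For $p=\frac12$ it also calls a decision
procedure from~\cite{KP-KR}. We know of no other proof.

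Our proof for $d\le2$ (Theorem~\ref{th:main}) looks for an obstruction to the
matrix instead. By max-flow min-cut, the only obstruction is a pair of finite
sets of times whose probabilities add up to more than~$1$ and whose product
contains no permitted pair. For $p\ge\frac12$, a four-state automaton recognises
when the sum exceeds~$1$. Satisfiability is therefore an inclusion of regular
languages. No chains, periods or procedure from~\cite{KP-KR} are needed.

We do not prove the statement for arbitrary $d$, because it is false. For every
$p\in(0,1)$, satisfiability is undecidable for some fixed $d$, even with a fixed
TBox and no roles (Theorem~\ref{th:undec}). This is shown in
Section~\ref{sec:many}, on which the upper bound does not depend.

\section{Preliminaries}

We recall the setting of~\cite{KP}.

\subsection{Probability Theory}

Let $0<p<1$ and $q=1-p$. Throughout, $\delta$ is the geometric distribution
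$\Geom(p)$ on $\nats=\{0,1,\dots\}$, so that
\[
\delta(k)=pq^k \qquad\text{and}\qquad \sum\nolimits_{j>k}\delta(j)=q^{k+1}.
\]
We write $\delta(X)=\sum_{k\in X}\delta(k)$. A \emph{coupling on}
$S\subseteq\nats^d$ is a probability distribution on $S$ whose $d$ marginals
all equal $\delta$.

\subsection{Temporal DLs}

A \emph{role} $R$ is a rigid or flexible role name, or the inverse of one.
\emph{Basic concepts} and \emph{concepts} are built from roles and concept
names $A$ by
\[
B::=\bot\mid A\mid\exists R,\qquad
C::=B\mid\neg C\mid C\sqcap C\mid\nxt C\mid\Diamond C\mid\Box C\mid C\U C .
\]
Other Boolean connectives are abbreviations. An \emph{ontology} $\TO$ is a
finite set of concept inclusions $C\sqsubseteq C'$ (the \emph{TBox}) and role
inclusions $R\sqsubseteq R'$.

A \emph{temporal interpretation} $\I$ is a sequence $\I(0),\I(1),\dots$ of DL
interpretations that agree on the domain, the individual names and the rigid
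roles. Temporal operators are evaluated for each element as in LTL, with
$\Diamond$, $\Box$ and $\U$ including the present. Inclusions must hold at all
times. The notation $\nxt^n$ stands for $n$ nested operators.

\subsection{Probabilistic Assertions}

An \emph{ABox} $\A$ is a finite set of assertions $\nxt^n\theta(\av)$,
$\nxt^n\neg\theta(\av)$ and $\nxt^n\dd_p\theta(\av)$, where $\theta(\av)$ has the
form $A(a)$ or $R(a,b)$. Its individual names form the set $\ind(\A)$. For a
\emph{knowledge base} (KB) $\K=(\TO,\A)$, let
\[
\nxt^{n_i}\dd_p\theta_i(\av_i),\qquad 1\le i\le d,
\]
be its \emph{probabilistic assertions}, and let $\K_0$ be the ordinary temporal
KB that remains when they are deleted. The \emph{waiting time} $\tau_i(\I)$ is
the least $k$ such that $\theta_i(\av_i)$ holds in $\I(n_i+k)$, or $\infty$ if
there is none. A \emph{model} of $\K$ is a set of models of $\K_0$ with a
probability measure under which every $\tau_i$ has distribution~$\delta$.

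As in~\cite{KP}, we handle $\K_0$ by translating it into LTL and then into an
automaton. The \emph{trace} of $\I$ is the infinite word over $\{0,1\}^d$ whose
$i$-th track has a $1$ at position $k$ iff $\theta_i(\av_i)$ holds in
$\I(n_i+k)$.

\begin{lemma}\label{lem:buchi}
A B\"uchi automaton of exponential size that accepts exactly the traces of the
models of $\K_0$ can be computed from $\K$ in exponential space.
\end{lemma}
This fact involves no probabilities. Appendix~\ref{app} proves it by a variant
of the translations in~\cite{AKRZ09,AKRZ14}.

\section{Deciding Satisfiability}\label{sec:two}

Let $S_\K\subseteq\nats^d$ consist of the tuples of finite waiting times
$(\tau_1(\I),\dots,\tau_d(\I))$ of models $\I$ of $\K_0$. As observed
in~\cite{KP},
\begin{equation}\label{eq:coupling}
\K\text{ is satisfiable iff there is a coupling on }S_\K .
\end{equation}
Indeed, in a model of $\K$ the joint law of the waiting times is such a
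coupling. Conversely, given a coupling, choose one model of $\K_0$ for each
tuple and give it the probability of that tuple. We now take $d=2$.

\subsection{Rectangles}

For finite $X,Y\subseteq\nats$, call the rectangle $X\times Y$ \emph{heavy} if
$\delta(X)+\delta(Y)>1$. The next lemma is a case of Strassen's
theorem~\cite{Strassen}, a weighted form of Hall's marriage theorem
(see~\cite{Koperberg}). We include the usual flow argument.

\begin{lemma}\label{lem:hall}
There is a coupling on $S\subseteq\nats^2$ iff $S$ meets every heavy rectangle.
\end{lemma}
\begin{proof}
A coupling gives $X\times Y$ probability at least $\delta(X)+\delta(Y)-1$, so the
condition is necessary.

For the converse, form a network on the rows and columns $k,l<n$. The source
has an edge of capacity $\delta(k)$ to row $k$, and column $l$ has an edge of
capacity $\delta(l)$ to the sink. Row $k$ has an edge of infinite capacity to
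column $l$ if $(k,l)\in S$. Given a cut of finite capacity, let $X$ be the rows
on the source side and $Y$ the columns on the sink side. Then $X\times Y$ misses
$S$ and so is not heavy. Hence the cut has capacity
\[
2(1-q^n)-\delta(X)-\delta(Y)\ \ge\ 1-2q^n .
\]
By max-flow min-cut~\cite{FF}, there is a non-negative matrix $M_n$ supported on
$S$, of total mass at least $1-2q^n$, whose row and column sums are bounded
by~$\delta$.

Let $M$ be the entrywise limit of a subsequence of the $M_n$. Its row and column
sums are still bounded by $\delta$. We have $M_n(k,l)\le\delta(\max(k,l))$,
which is summable over $\nats^2$, so $M$ has mass~$1$ by dominated convergence.
Thus all the bounds are attained, and $M$ is a coupling on $S$. \qed
\end{proof}

\begin{example}
Take the coin KB of~\cite{KP}, with $T\equiv\neg H$ and the assertions
$\dd_pH(a)$ and $\dd_pT(a)$. Here $S_\K$ consists of the pairs with exactly one
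zero. A non-empty rectangle that misses $S_\K$ is either $\{0\}\times\{0\}$, where
$\delta(X)+\delta(Y)=2p$, or avoids $0$ on both sides, where
$\delta(X)+\delta(Y)<2q$. So the KB is satisfiable for $p=\frac12$ and
unsatisfiable for $p>\frac12$.
\end{example}

\subsection{Geometric Weights}

Let $\Sigma=\{00,01,10,11\}$ be the alphabet of pairs of bits. A finite word
$w\in\Sigma^*$ describes the rectangle $X_w\times Y_w$, where $X_w$ and $Y_w$ are
the positions, counted from $0$, of the ones on its first and second track.
Every finite rectangle arises in this way. Let $H_p$ be the set of words that
describe heavy rectangles. For $p\ge\frac12$, membership in $H_p$ is decided
much as one compares binary expansions.

\begin{lemma}\label{lem:heavy}
We have
\[
H_p=\begin{cases}
\{01,10\}^*\;11\;\Sigma^* & \text{if } p>\frac12,\\
\{01,10\}^*\;11\;\{00\}^*\,\{01,10,11\}\;\Sigma^* & \text{if } p=\frac12.
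\end{cases}
\]
In both cases $H_p$ has a deterministic automaton with at most four states.
\end{lemma}
\begin{proof}
Extend $w$ by infinitely many letters $00$, and let $\gamma_k\in\{0,1,2\}$ be
the number of ones in the letter at position $k$. Then
\[
\delta(X_w)+\delta(Y_w)-1=\sum\nolimits_k(\gamma_k-1)\,\delta(k).
\]
Let $m$ be least with $\gamma_m\ne1$. If $\gamma_m=0$, the sum is at most
$-pq^m+q^{m+1}\le0$. If $\gamma_m=2$, it equals
$(p-q)q^m+\sum_{k>m}\gamma_k\delta(k)$. This is positive iff $p>\frac12$ or some
later $\gamma_k$ is non-zero. \qed
\end{proof}

\subsection{Automata Inclusion}

\begin{theorem}\label{th:main}
Satisfiability of \ptdl{} KBs with at most two probabilistic assertions, over a
common distribution $\Geom(p)$ with $\frac12\le p<1$, is in \ExpSpace.
\end{theorem}
\begin{proof}
Adding $\dd_pA(a)$ for a fresh name $A$ replaces $S_\K$ by $S_\K\times\nats$ and
does not affect satisfiability, so assume $d=2$. Let $L$ be the set of words $w$
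such that $X_w\times Y_w$ meets $S_\K$. By~\eqref{eq:coupling} and
Lemma~\ref{lem:hall},
\[
\K\text{ is satisfiable iff }H_p\subseteq L .
\]
The language $L$ is accepted by the following nondeterministic finite automaton
$\mathcal N$ of exponential size. While reading $w$, it guesses a trace and a run
on it of the automaton from Lemma~\ref{lem:buchi}. It remembers which tracks of
the trace have already shown a $1$. When a track shows its first $1$, it checks
that the current letter of $w$ has a $1$ on that track. It accepts if both
checks have been made and the run has an accepting infinite continuation. The
latter depends only on the current state and is found by graph search.

To refute $H_p\subseteq L$, guess a word of $H_p\setminus L$ letter by letter.
Store only the state of the automaton from Lemma~\ref{lem:heavy} and the set of
states that $\mathcal N$ can have reached. This takes exponential space, and
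Savitch's theorem makes the procedure deterministic. \qed
\end{proof}

\section{Many Diamonds}\label{sec:many}

We now show that Theorem~\ref{th:main} does not extend to all $d$. Each further
diamond can impose a linear equation between probabilities at consecutive
times, and finitely many such equations can simulate a counter machine.

Related simulations show that termination of linear constraint loops over the
integers is undecidable~\cite{KOW,ZZG}. We use edge variables as those papers
do, following~\cite{WT}, and our timer rests on a perfect square, as does the
clock of~\cite{KOW}. Monniaux~\cite{Monniaux} used a parabola to keep machine
configurations from being convex combinations of one another. Our variables are
real, so we must also force the edge variables to be $0$ or $1$.

\subsection{Counter Machines and Linear Constraints}

Fix a deterministic machine with counters $c_1,\dots,c_h$ for which it is
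undecidable whether it halts on input $n\ge1$, given in $c_1$ with the other
counters zero~\cite{Minsky}. It decrements a counter only after testing that
the counter is positive.

Add a counter $c_0$, the \emph{timer}, which is zero between instructions. To
test $c_i$, copy it into $c_0$ and branch on whether $c_0=0$; in the positive
branch, count $c_0$ down to zero before continuing. The program is now a finite
graph. Each edge has a guard, $c_0=0$ or $c_0>0$, and simultaneous assignments
$c_i:=c_j+b$ with $b\in\{-1,0,1\}$, one for every $i$. Each edge with guard
$c_0>0$ decrements $c_0$. A vertex has at most one outgoing edge per guard, and
the halting vertex has none. To read the input, add a start vertex with two
edges guarded by $c_0=0$: a loop $\mathsf{in}$ that increments $c_1$, and an edge
$\mathsf{go}$ to the first instruction.

We use real variables $x_i,y_i,s_e\in[0,1]$ for counters $c_i$ and edges $e$. The
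intended values are $x_i=3^{-c_i}$ and $y_i=9^{-c_i}$, with $s_e=1$ for the edge
about to be taken and $s_e=0$ for all others. Write $x=x_0$ and $y=y_0$, and let
$r$ be the sum of the $s_e$ over the edges with guard $c_0=0$. Primes denote
values at the next time. The constraints are
\begin{gather}
\sum\nolimits_{e\text{ leaves }v}s'_e=\sum\nolimits_{e\text{ enters }v}s_e,
  \label{eq:control}\\
|x'_i-3^{-b}x_j|\le9(1-s_e),\qquad |y'_i-9^{-b}y_j|\le9(1-s_e),
  \label{eq:assign}\\
2x-1\le r,\qquad 2x-1\le y,\qquad x'\ge3(x-r),\qquad y'\le9y-8r,
  \label{eq:timer}
\end{gather}
with \eqref{eq:control} for each vertex $v$, and \eqref{eq:assign} for each edge
$e$ and each of its assignments $c_i:=c_j+b$. An \emph{$n$-run} is an infinite
sequence of valuations that satisfies these constraints and the following side
conditions:
\begin{itemize}
\item at time $0$, all $x_i$, all $y_i$ and $s_{\mathsf{in}}$ are $1$, and the
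other $s_e$ are $0$;
\item $s_{\mathsf{go}}=0$ at all times $t<n$, and $s_{\mathsf{in}}=0$ at time $n$.
\end{itemize}

\begin{lemma}\label{lem:run}
There is an $n$-run iff the machine does not halt on $n$.
\end{lemma}
\begin{proof}
The intended values along an infinite computation form an $n$-run.
For~\eqref{eq:timer}, note that either $x=y=r=1$, or else $r=0$, $x\le\frac13$,
$x'=3x$ and $y'=9y$.

Conversely, take any $n$-run, and put $f_k=y-2\cdot3^{-k}x+9^{-k}$.
By~\eqref{eq:timer} we have $f_0\ge0$ and, for $k\ge1$,
\begin{equation}\label{eq:square}
f'_{k-1}\ \le\ 9f_k-(8-18\cdot3^{-k})\,r\ \le\ 9f_k-2r .
\end{equation}
Since the run is infinite, induction on $k$ gives $f_k\ge0$ at all times. Suppose
that $(x,y)=(3^{-k},9^{-k})$ at some time. If $k\ge1$, then $f_k=0$, and
\eqref{eq:square} forces $r=0$. If $k=0$, then $r\ge1$ by~\eqref{eq:timer}.

Now we follow the computation by induction on time. Assume that the $x_i,y_i$
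encode the current counters, and that the $s_e$ sum to $1$ on the edges leaving
the current vertex and vanish elsewhere. By the previous paragraph, all this
weight lies on edges whose guard is true. Except at the start vertex, where the
side conditions make the choice, there is at most one such edge. So the
computation has a next edge $e$, and $s_e=1$. Constraints \eqref{eq:control}
and~\eqref{eq:assign} give the assumption at the next time. Hence the
computation on $n$ never stops. \qed
\end{proof}

We next put the constraints into a form that diamonds can express.

\begin{lemma}\label{lem:normal}
For every $q\in(0,1)$ there are a finite set $V$, an element $u\in V$, a constant
$D$, finite sets $F_n\subseteq V\times\nats$ computable from $n$, and equations
\begin{equation}\label{eq:normal}
\sum_{v\in P_j}z_v(t)=\sum_{v\in Q_j}z_v(t+1)\qquad(1\le j\le m,\ t\in\nats),
\end{equation}
where $P_j,Q_j\subseteq V$ and $P_j\cap Q_j=\emptyset$, such that the following
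holds for the non-negative solutions $z$ that vanish on $F_n$.
\begin{enumerate}
\item If the machine does not halt on $n$, one of them has $z_u(0)=1$ and
$\sum_{v}z_v(t)\le Dq^t$ for all $t$.
\item If it halts on $n$, all of them have $z_u(0)=0$, and $z_v(t)=0$ for all
$v\in V$ and $t\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a rational $\lambda\in(0,q]$ and require $z_u(t+1)=\lambda z_u(t)$. Write
\eqref{eq:control}--\eqref{eq:timer} and the upper bounds~$1$ on the variables as
inequalities $\alpha\cdot\xi+\beta\cdot\xi'\ge\gamma$ in the vector $\xi$ of all
$x_i,y_i,s_e$. Replace each by
\[
\alpha\cdot z(t)+\lambda^{-1}\beta\cdot z(t+1)\ \ge\ \gamma\,z_u(t),
\]
which corresponds to the substitution $z(t)=z_u(t)\,\xi(t)$. Add non-negative
slack variables to obtain equations, and clear denominators. Each side condition
of an $n$-run now says that a variable, or the slack of its upper bound,
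vanishes at a given time. This defines $F_n$.

Three steps, each using fresh variables, give the form~\eqref{eq:normal}. First,
introduce copies by $z_{\hat v}(t)=z_v(t+1)$, which has the required form, and use
them to make all other equations refer to time $t$ only. Second, move negative
terms across, and replace integer multiples by sums of distinct copies, defined
by equations $z_{\tilde v}(t)=z_v(t)$. Each equation within time $t$ now equates
two sums of distinct variables. Third, replace it by two equations saying that
each sum equals $z_w(t+1)$, for a fresh $w$.

An $n$-run yields a solution with $z_u(t)=\lambda^t$ and all $z_w(0)=0$. Every
variable in it is bounded by a multiple of $\lambda^t$ that is independent of
$n$. Conversely, a solution with $z_u(0)>0$ yields an $n$-run on division by
$z_u(t)$. If $z_u(0)=0$, the upper bounds make the original variables vanish at
all times, and then the added ones vanish for $t\ge1$. Both items now follow
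from Lemma~\ref{lem:run}. \qed
\end{proof}

\subsection{Equations as Waiting Times}

\begin{theorem}\label{th:undec}
For every $p\in(0,1)$ there are a number $d$ and a TBox $\T$ without roles such
that it is undecidable whether $(\T,\A)$ is satisfiable, given an ABox $\A$ with
$d$ probabilistic assertions, all over $\Geom(p)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:normal} with $q=1-p$, and fix $\ell\ge1$ with $Dq^\ell\le1$.
Let $V^+=V\cup\{\circ\}$ for a new symbol $\circ$. To each \emph{label}
$(v,t)\in V^+\times\nats$ assign $d=m+2$ times, namely $T_0=t$ and, for
$1\le j\le m$,
\[
T_j=\begin{cases}
t+1&\text{if }v\in P_j,\\ \max(t-1,0)&\text{if }v\in Q_j,\\ t&\text{otherwise,}
\end{cases}
\qquad
T_*=\begin{cases}
\ell&\text{if }(v,t)=(u,0),\\ 0&\text{if }(v,t)=(\circ,\ell),\\ t&\text{otherwise.}
\end{cases}
\]

We make these the waiting times of a KB with concept names $\mathit{Start}$,
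$A_0,\dots,A_m$, $A_*$, and $B_v$ for $v\in V^+$. The TBox $\T$ contains
$\mathit{Start}\sqsubseteq C$ for each of the following concepts $C$:
\begin{itemize}
\item $\neg A_i\U(A_i\sqcap\nxt\Box\neg A_i)$ for each $i\in\{0,\dots,m,*\}$;
\item $\Box(A_0\leftrightarrow\bigsqcup_vB_v)$, and $\Box\neg(B_v\sqcap B_{v'})$
for $v\ne v'$;
\item for $1\le j\le m$: $\Box(B_v\to\nxt A_j)$ if $v\in P_j$; both $B_v\to A_j$
and $\Box(\nxt B_v\to A_j)$ if $v\in Q_j$; and $\Box(B_v\to A_j)$ for all other
$v\in V^+$;
\item $B_u\to\nxt^\ell A_*$, \ $\nxt^\ell B_\circ\to A_*$, \ and
$B_u\sqcup\nxt^\ell B_\circ\sqcup\Box(A_0\to A_*)$.
\end{itemize}
The ABox $\A_n$ consists of $\mathit{Start}(a)$, the $d$ assertions $\dd_pA_i(a)$,
and $\nxt^t\neg B_v(a)$ for $(v,t)\in F_n$.

In a model of the non-probabilistic part, there is exactly one label $(v,t)$
such that $B_v(a)$ holds at time $t$. It lies outside $F_n$, and each $A_i(a)$
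holds exactly at time $T_i$. Every label outside $F_n$ arises in a one-element
model. By~\eqref{eq:coupling}, $(\T,\A_n)$ is therefore satisfiable iff some
distribution $z$ on labels, vanishing on $F_n$, gives every $T_i$ the
law~$\delta$.

Write $z_v(t)$ for the probability of $(v,t)$. For $1\le j\le m$,
\[
\Pr(T_j\le t)-\Pr(T_0\le t)=\sum_{v\in Q_j}z_v(t+1)-\sum_{v\in P_j}z_v(t).
\]
Similarly, $T_*$ and $T_0$ have the same law iff $z_u(0)=z_\circ(\ell)$. So all
$T_i$ have the law $\delta$ iff $z$ satisfies~\eqref{eq:normal} and
\begin{equation}\label{eq:fill}
\sum\nolimits_{v\in V^+}z_v(t)=\delta(t)\ \text{ for all }t,
\qquad z_u(0)=z_\circ(\ell).
\end{equation}
If the machine halts on $n$, then Lemma~\ref{lem:normal}(2) and~\eqref{eq:fill}
give $\delta(\ell)=0$, which is impossible. If it does not halt, multiply the
solution of Lemma~\ref{lem:normal}(1) by
\[
\varepsilon=\frac{\delta(\ell)}{1+\sum_{v\in V}z_v(\ell)} .
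\]
Its mass at time $t$ is then at most $pq^\ell Dq^t\le\delta(t)$. Let $z_\circ(t)$
be the remainder of $\delta(t)$. At time $\ell$ this remainder is $\varepsilon$,
the new value of $z_u(0)$, so \eqref{eq:fill} holds. Thus $(\T,\A_n)$ is
satisfiable iff the machine does not halt on $n$. \qed
\end{proof}

\section{Conclusions}

A \ptdl{} KB with two $\Geom(p)$ diamonds is satisfiable exactly when its
possible waiting times meet every heavy rectangle. For $p\ge\frac12$ the heavy
rectangles form a regular language, and this gives the \ExpSpace{} bound
of~\cite{KP}. With sufficiently many diamonds, satisfiability is undecidable.

We have not tried to minimise $d$ in Theorem~\ref{th:undec}, and we leave the
intermediate values open, starting with $d=3$. We also leave open the case of
two diamonds with $p<\frac12$, where Lemma~\ref{lem:hall} still holds but
Lemma~\ref{lem:heavy} does not apply.

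\begin{thebibliography}{99}

\bibitem{AKRZ09}
Artale, A., Kontchakov, R., Ryzhikov, V., Zakharyaschev, M.:
DL-Lite with temporalised concepts, rigid axioms and roles.
In: FroCoS 2009. LNCS, vol. 5749, pp. 133--148 (2009)

\bibitem{AKRZ14}
Artale, A., Kontchakov, R., Ryzhikov, V., Zakharyaschev, M.:
A cookbook for temporal conceptual data modelling with description logics.
ACM Trans. Comput. Log. 15(3) (2014)

\bibitem{FF}
Ford, L.R., Fulkerson, D.R.: Maximal flow through a network.
Canad. J. Math. 8, 399--404 (1956)

\bibitem{KOW}
Karimov, T., Ouaknine, J., Worrell, J.: Termination is undecidable for linear
constraint loops over the integers. arXiv:2612.41275

\bibitem{Koperberg}
Koperberg, T.: Couplings and matchings: Combinatorial notes on Strassen's
theorem. arXiv:2202.02092 (2022)

\bibitem{KP-KR}
Kovtunova, A., Pe\~naloza, R.: Cutting diamonds: A temporal logic with
probabilistic distributions. In: KR 2018, pp. 561--570 (2018)

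\bibitem{KP}
Kovtunova, A., Pe\~naloza, R.: Cutting diamonds: Temporal DLs with probabilistic
distributions over data. arXiv:1810.01516 (2018)

\bibitem{Minsky}
Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)

\bibitem{Monniaux}
Monniaux, D.: On the decidability of the existence of polyhedral invariants in
transition systems. Acta Informatica 56, 385--389 (2019)

\bibitem{Strassen}
Strassen, V.: The existence of probability measures with given marginals.
Ann. Math. Statist. 36(2), 423--439 (1965)

\bibitem{VW}
Vardi, M.Y., Wolper, P.: Reasoning about infinite computations.
Inf. Comput. 115(1), 1--37 (1994)

\bibitem{WT}
Wang, Y., Tan, H.: The arithmetic of nontermination in linear constraint loops.
arXiv:2612.23692 (2026)

\bibitem{ZZG}
Zhao, Y., Zhao, T., Gan, T.: On the termination of linear constraint loops.
arXiv:2612.20477 (2026)

\end{thebibliography}

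\appendix

\section{Reduction to Propositional Temporal Logic}\label{app}

We prove Lemma~\ref{lem:buchi}. As in~\cite{AKRZ14}, we describe the named
individuals and one witness for each role. There time is $\mathbb Z$, and a
witness can be shifted to any moment. Over $\nats$ it can only be moved earlier,
by deleting an initial segment of time; this preserves models of $\TO$ because
all operators refer to the future. For instance, $\nxt\exists R^-\sqsubseteq\bot$
permits $R$ at time $0$ only. We therefore single out the roles that have
witnesses at all times.

\paragraph{The formulas.}
Let $\role(\K)$ consist of the role names in $\K$ and their inverses. The
\emph{constants} are the names in $\ind(\A)$ and a new $o_R$ for each
$R\in\role(\K)$. We use propositions $A(c)$ and $\exists R(c)$ for constants $c$,
and $R(a,b)$ for $a,b\in\ind(\A)$. Every concept $C$ then gives an LTL formula
$C(c)$. Let $\Phi$ be the conjunction of the assertions of $\K_0$ and of all
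instances of the following, each under $\Box$:
\begin{enumerate}
\item[(a)] $C(c)\to C'(c)$ for $C\sqsubseteq C'$ in $\TO$;
\item[(b)] $\exists R(c)\to\exists R'(c)$, \ $\exists R^-(c)\to\exists(R')^-(c)$ \
and $R(a,b)\to R'(a,b)$ for $R\sqsubseteq R'$ in $\TO$;
\item[(c)] $\exists R(c)\leftrightarrow\nxt\exists R(c)$ and
$R(a,b)\leftrightarrow\nxt R(a,b)$ for rigid names and their inverses;
\item[(d)] $R(a,b)\to R^-(b,a)\wedge\exists R(a)$.
\end{enumerate}
For $E\subseteq\role(\K)$, put
\[
\Phi_E=\Phi\wedge\bigwedge_{R\notin E}\ \bigwedge_c
\Box\bigl(\exists R(c)\to\Diamond\exists R^-(o_R)\bigr).
\]
Call $E$ \emph{safe} if $\Phi_E\wedge\nxt^n\exists R^-(o_R)$ is satisfiable for
all $R\in E$ and $n\in\nats$. We claim that the models of $\K_0$, and the models
of the formulas $\Phi_E$ with $E$ safe, give the same sequences of truth values
to the atoms $A(a)$ and $R(a,b)$ over $\ind(\A)$. The \emph{history} of an
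element or constant is the sequence of the sets of basic concepts that it
satisfies.

\paragraph{From $\K_0$ to LTL.}
Let $\I$ be a model of $\K_0$. Let $E$ contain $R$ iff, for every $n$, some model
of $\TO$ makes $R$ non-empty at time $n$. Evaluate the propositions over
$\ind(\A)$ as in $\I$, and give each $o_R$ the history of an element of some
model of $\TO$, chosen as follows. If $R\notin E$, the times at which $R$ can be
non-empty form a finite initial segment of $\nats$. If this segment is not
empty, choose an element that is in $\exists R^-$ at its last time. In all other
cases choose any element. The result satisfies $\Phi_E$, and the freedom of
choice for $R\in E$ shows that $E$ is safe.

\paragraph{From LTL to $\K_0$.}
Let $E$ be safe and $\sigma\models\Phi_E$. Let $W$ be the set of all suffixes of
histories of constants in all models of $\Phi_E$. If a member of $W$ contains
$\exists R$ at time $n$, then some member contains $\exists R^-$ at time $n$. For
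$R\in E$ this is safety. For $R\notin E$, some history of $o_R$ contains
$\exists R^-$ at a time at least $n$, and we take a suitable suffix.

Take the disjoint union of $\ind(\A)$ and $W$ as the domain. Names have their
histories from $\sigma$, and each member of $W$ is its own history. Interpret
concept names according to the histories, and roles between names according to
$\sigma$. Put any other pair $(x,y)$ into $R$ at time $n$ iff the history of $x$
contains $\exists R$ and that of $y$ contains $\exists R^-$ at time $n$. By
(b)--(d), this respects role inclusions, rigidity and inverses. By (d) and the
property of $W$, an element has an $R$-successor exactly when its history
contains $\exists R$. Hence the concept inclusions hold by (a). The assertions
of $\K_0$ hold because they are conjuncts of $\Phi$. This proves the claim.

\paragraph{The automaton.}
For every LTL formula, a B\"uchi automaton accepting exactly its models can be
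built in exponential time~\cite{VW}. For each $E$, build one for
\[
\Phi_E\wedge\bigwedge\nolimits_{i=1}^d
\Box\bigl(Z_i\leftrightarrow\nxt^{n_i}\theta_i(\av_i)\bigr),
\]
with fresh propositions $Z_i$, and delete the states from which no accepting run
starts. To test the safety condition for $R\in E$, declare a state final if it
has an outgoing transition on which $\exists R^-(o_R)$ is true, and forget the
labels. The condition says that this unary finite automaton accepts every word,
which the subset construction checks in exponential space. Finally, take the
disjoint union of the B\"uchi automata for the safe sets $E$, of which there are
at most exponentially many, and project the labels onto $Z_1,\dots,Z_d$. By the
claim, the result accepts exactly the traces of the models of~$\K_0$. \qed

\end{document}
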